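\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{algorithm}{Algorithm}

\newcommand{\bm}{\boldsymbol}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\toP}{\xrightarrow{\mathbb{P}}}
\newcommand{\toD}{\xrightarrow{d}}
\DeclareMathOperator{\tr}{tr}
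\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\blkdiag}{blkdiag}

\begin{document}

\title{A Short Proof of the Asymptotic Optimality of Information-based
Subdata Selection for Clusterwise Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A clusterwise linear regression model can be fitted cheaply by keeping only
the data points with extreme covariate values. Liu, Stufken and Yang showed
that, for normal and lognormal covariates, such subdata asymptotically loses
no information through the absence of cluster labels and attains the optimal
convergence rate. We give a short, self-contained proof. The lost information
is a minimum mean squared error, so it can be bounded by guessing each label
to be that of the nearest regression surface. Everything else follows from
one limit for the selected covariates. In the lognormal case the proof
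dispenses with one of the original assumptions. In the normal case a subscript
in the original assumption must be corrected, and we show that the corrected
assumption is necessary and sufficient for the stated limits.
\end{abstract}

\section{Introduction}

Large datasets often combine several populations, each with its own
relationship between response and covariates. Clusterwise linear regression
(CLR) describes such data by a mixture of linear models
\citep{Spath1979,DeSarbo1988}. Because the cluster labels are not observed,
the model must be fitted iteratively, and on millions of observations this is
slow. It is therefore natural to fit it to a small, well chosen part of the
data ({\it subdata}).

For a single linear model, \citet{Wang2019} introduced Information-Based
Optimal Subdata Selection (IBOSS), which keeps the observations with the
smallest and largest values of each covariate. \citet{Liu2023} carried the
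method over to CLR models. Their main theorems state that the information in
IBOSS subdata approaches what it would be with known labels, give the limit of
the scaled covariance matrix, and show that no subdata of the same size has a
better rate. This justifies using the information with known labels as a
selection criterion, as is done by \citet{Yang2026}.

The only proof that we know of is the original one. It computes the diagonal of
the missing information from second derivatives of the loglikelihood, and
dominates it by a surrogate matrix built from three families of overlap
integrals. An explicit Gaussian integration is then followed by expansions in
each tail of each covariate distribution. Results on extremes and their
concomitants are taken from \citet{Galambos1987}, and the limiting design
matrices from Theorem~6 of \citet{Wang2019}.

We keep the plan of \citet{Liu2023}, which is to compare with the information
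under known labels, and we keep their lower bound for competing subdata. The
rest is replaced by two observations. First, the missing information at a
point $\bx$ is at most a constant times $\|\bx\|^2/\Delta(\bx)^3$, where
$\Delta(\bx)$ is the smallest gap between the cluster means. This takes a few
lines and covers all parameters at once. Second, this bound is homogeneous of
degree $-1$. It therefore vanishes when $\bx$ goes to infinity in a direction
that separates the clusters. No second derivative, surrogate matrix or overlap
integral is needed, and no theorem about extremes or IBOSS is assumed.

The ingredients have a history. The description of missing information as a
conditional variance goes back to \citet{Orchard1972} and \citet{Louis1982};
see \citet{Setoudehtazang2026} for a recent use in mixtures. Bounding a
minimum mean squared error by the error of a nearest-point decision is
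familiar in information theory \citep[e.g.,][]{Lozano2006}. For well separated
Gaussian mixtures, \citet{Ma2000} studied the closely related convergence rate
of the EM algorithm, and \citet[Theorem~6.3]{Cortes2026} used overlap
integrals to show that the missing information and its derivatives are
exponentially small. Our bound is weaker than theirs, but suffices here. The
decomposition of normal concomitants that we use is classical
\citep{David1974}.

Section~\ref{framework} sets up the model, Section~\ref{results} states the
results, and Section~\ref{conclusion} concludes. The whole proof of the main
theorems is in Appendices~\ref{app:info} and~\ref{app:proofs}.
Appendix~\ref{app:sharp}, on which that proof does not depend, explains why
the assumption for normal covariates has to be corrected.

\section{Clusterwise Linear Regression and IBOSS Subdata}
\label{framework}

Let $(\bz_i,y_i)$, $i=1,\ldots,N$, be iid, with $\bz_i\in\mathbb{R}^p$, and
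put $\bx_i=(1,\bz_i^T)^T$, with coordinates numbered $0,\ldots,p$. Each
observation has an unobserved label $J$, independent of its covariates, with
$P(J=g)=\pi_g>0$ for $g=1,\ldots,G$. Given $\bx$ and $J=g$, the residual
$\epsilon_g=y-\bx^T\bbeta_g$ has the $N(0,\sigma_g^2)$ density $\phi_g$. The
density of $y$ given $\bx$ is thus
\[
f(y)=\sum_{g=1}^G\pi_g\phi_g(\epsilon_g).
\]
The vectors $\bbeta_g=(\beta_{g,0},\ldots,\beta_{g,p})^T$ are distinct, and
the parameter is
\[
\bm\theta=(\bbeta_1,\ldots,\bbeta_G,\sigma_1^2,\ldots,\sigma_G^2,
\pi_1,\ldots,\pi_{G-1}).
\]
We take $G\ge2$, since for $G=1$ no information is missing and the proof of
Theorem~\ref{asymp} applies directly.

Given $\bx$, let $\bI(\bx)$ and $\bI_C(\bx)$ be the Fisher information
matrices for $\bm\theta$ in $y$ and in the complete observation $(y,J)$. The
{\it missing information} is $\bI_M(\bx)=\bI_C(\bx)-\bI(\bx)$. Subdata
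$\bdelta$ is a set of $k$ indices, and its information matrix is
$\bI(\bdelta)=\sum_{i\in\bdelta}\bI(\bx_i)$. The size $k=2pr$, with $r$ a
positive integer, stays fixed as $N\to\infty$. We write $\bdelta^*$ for the
output of the following algorithm.

\begin{algorithm}[\citealp{Wang2019}]\label{algo}
For $j=1,\ldots,p$ in turn, select, among the points not yet selected, the $r$
with the smallest and the $r$ with the largest values of the $j$th covariate.
\end{algorithm}

The precision with which $\bdelta$ determines $\bbeta_g$ is measured by
\[
\bV_g(\bdelta)=\text{the diagonal block of $\bI(\bdelta)^{-1}$ belonging to
$\bbeta_g$},
\]
with variances taken to be infinite if $\bI(\bdelta)$ is singular. This is the
matrix that \citet{Liu2023} denote by $V(\hat{\bbeta}_g^{\bdelta})$ and
evaluate in their proof. It is not the exact sampling covariance of an EM
estimate from $k$ observations, which neither their proof nor ours addresses.
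It depends on the covariates, so its limits are limits in probability.

\section{Main results}
\label{results}

\subsection{Bounding the missing information}

For $\bx\in\mathbb{R}^{p+1}$, let
\[
\Delta(\bx)=\min_{g\ne g'}|\bx^T(\bbeta_g-\bbeta_{g'})|.
\]

\begin{theorem}\label{bound}
There is a constant $C$, depending only on $\bm\theta$, such that for every
$\bx=(1,\bz^T)^T$ with $\Delta(\bx)>0$ the nonnegative definite matrix
$\bI_M(\bx)$ satisfies
\begin{equation}\label{eq:bound}
\tr\bI_M(\bx)\le C\,\frac{\|\bx\|^2}{\Delta(\bx)^3}.
\end{equation}
\end{theorem}

\subsection{Basic Strategy}

Suppose that a selected point $\bx_i$ satisfies, for some constants
$a_N\to\infty$,
\begin{equation}\label{eq:escape}
\bx_i/a_N\toD\bxi,\qquad\text{where }\Delta(\bxi)>0\text{ almost surely}.
\end{equation}
The function $\Delta$ is continuous and homogeneous of degree one. Hence
\eqref{eq:bound} and the continuous mapping theorem give
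\begin{equation}\label{eq:vanish}
\tr\bI_M(\bx_i)\le\frac{C}{a_N}\,
\frac{\|\bx_i/a_N\|^2}{\Delta(\bx_i/a_N)^3}=O_P(1/a_N).
\end{equation}
It is therefore enough to find out where the selected points lie.
Lemma~\ref{extreme} does this for both covariate distributions at once. It
yields \eqref{eq:escape}, and also the limit of the complete information.

\subsection{Main Theorems}

Let $\bm\mu_z=(\mu_{z1},\ldots,\mu_{zp})^T$, and let
$\bm\Sigma_z=\bm\Phi_z\brho\bm\Phi_z$ be positive definite, where
$\bm\Phi_z=\diag(\sigma_{z1},\ldots,\sigma_{zp})$ contains the standard
deviations and $\brho=(\rho_{lj})$ the correlations. We consider two
conditions, each required for all $g\ne g'$ and all $j=1,\ldots,p$:
\begin{itemize}
\item[(a)] $\bz_i\sim N(\bm\mu_z,\bm\Sigma_z)$ and
$\sum_{l=1}^p\rho_{lj}\sigma_{zl}(\beta_{g,l}-\beta_{g',l})\ne0$;
\item[(b)] $\bz_i\sim LN(\bm\mu_z,\bm\Sigma_z)$,
$\beta_{g,j}\ne\beta_{g',j}$ and $\min_l\rho_{lj}<0$.
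\end{itemize}
The next two results are Theorems~3.2 and~3.3 of \citet{Liu2023}. All
comparisons are with the arXiv version of that paper.

\begin{theorem}\label{main}
Under (a) or (b), $\sum_{i\in\bdelta^*}\bI_M(\bx_i)\toP\bm0$ as $N\to\infty$.
\end{theorem}

\begin{theorem}\label{asymp}
Let $1\le g\le G$ and $N\to\infty$. Under (a),
\begin{equation}\label{eq:lima}
\bm A_N\bV_g(\bdelta^*)\bm A_N\toP\frac{\sigma_g^2}{\pi_g}
\begin{pmatrix}\frac1k&\bm0\\
\bm0&\frac1{4r}(\bm\Phi_z\brho^2\bm\Phi_z)^{-1}\end{pmatrix},
\end{equation}
where $\bm A_N=\diag(1,\sqrt{\log N},\ldots,\sqrt{\log N})$. Under (b),
\begin{equation}\label{eq:limb}
\bm B_N\bV_g(\bdelta^*)\bm B_N\toP\frac{2\sigma_g^2}{k\pi_g}
\begin{pmatrix}1&-\bm\nu^T\\-\bm\nu&p\bm\Psi+\bm\nu\bm\nu^T\end{pmatrix},
\end{equation}
where
$\bm B_N=\diag(1,e^{\sigma_{z1}\sqrt{2\log N}},\ldots,
e^{\sigma_{zp}\sqrt{2\log N}})$,
$\bm\nu=(e^{-\mu_{z1}},\ldots,e^{-\mu_{zp}})^T$ and
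$\bm\Psi=\diag(e^{-2\mu_{z1}},\ldots,e^{-2\mu_{zp}})$.
In both cases the rate is optimal: with the minimum taken over all subdata of
size $k$,
\begin{equation}\label{eq:rate}
\frac{\bV_g(\bdelta^*)_{jj}}{\min_{\bdelta}\bV_g(\bdelta)_{jj}}=O_P(1),
\qquad j=0,\ldots,p.
\end{equation}
\end{theorem}

\textbf{Remark:} The conditions differ from the printed ones in two ways. In
(b), \citet{Liu2023} also require that the sum of
$\beta_{g,l}-\beta_{g',l}$ over the indices $l$ minimizing $\rho_{lj}$ be
nonzero. We do not need this. In (a), they have $\sigma_{zj}$ where we have
$\sigma_{zl}$. The two versions agree when the covariates have equal
variances, but in general the printed version does not imply the stated
limits. The following proposition determines what holds without (a).

\begin{proposition}\label{sharp}
Let $\bz_i\sim N(\bm\mu_z,\bm\Sigma_z)$.
\begin{itemize}
\item[(i)] If the sum in (a) is zero for some $(g,g',j)$, then the conclusion
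of Theorem~\ref{main} fails, and so does \eqref{eq:lima} for that $g$.
\item[(ii)] The rate optimality \eqref{eq:rate} holds whether or not (a) does.
\end{itemize}
\end{proposition}

For example, take $p=G=2$, $\rho_{12}=1/2$, $(\sigma_{z1},\sigma_{z2})=(1,2)$
and $\bbeta_1-\bbeta_2=(0,1,-1)^T$. The printed sums are $1/2$ and $-1$,
whereas the sum in (a) is zero for $j=1$. So the correction cannot be avoided.
Together, the results above establish each conclusion of the two original
theorems at every parameter value that those theorems allow and at which the
conclusion is true.

\section{Conclusions and Future Work}
\label{conclusion}

IBOSS works for CLR models because, at extreme covariate values, the response
reveals the label with high probability. A moment bound on the cost of guessing
the label wrongly is enough to turn this into a proof.

Two questions are not treated here. The first is the behavior of the EM
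estimator itself, for which one would let $k$ grow with $N$. The second is the
extension to other Mixture-of-Experts models. The first step in the proof of
Theorem~\ref{bound} is valid for any regular finite mixture and any rule for
guessing the label, so it may be useful where overlap integrals cannot be
evaluated.

\appendix

\section{The Fisher Information Matrix}
\label{app:info}

Fix $\bx=(1,\bz^T)^T$ and let
$\bs_g=\nabla_{\bm\theta}\log\{\pi_g\phi_g(\epsilon_g)\}$, so that $\bs_J$ is
the score of $(y,J)$. The only nonzero blocks of $\bs_g$ are those for
$\bbeta_g$, $\sigma_g^2$ and $\bm\pi=(\pi_1,\ldots,\pi_{G-1})$, namely
\begin{equation}\label{eq:score}
\frac{\epsilon_g}{\sigma_g^2}\,\bx,\qquad
\frac{\epsilon_g^2-\sigma_g^2}{2\sigma_g^4},\qquad
\nabla_{\bm\pi}\log\pi_g.
\end{equation}
Given $J=g$, the variables $\epsilon_g$, $\epsilon_g^2-\sigma_g^2$ and $1$ are
orthogonal. Therefore
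\begin{equation}\label{eq:complete}
\bI_C(\bx)=\E(\bs_J\bs_J^T)=\blkdiag\Big(\frac{\pi_1}{\sigma_1^2}\bx\bx^T,
\ldots,\frac{\pi_G}{\sigma_G^2}\bx\bx^T,\ \bm K\Big).
\end{equation}
Here $\bm K$ is block diagonal with blocks $\diag(\pi_g/(2\sigma_g^4))_{g\le G}$
and $\diag(1/\pi_g)_{g<G}+\bm1\bm1^T/\pi_G$. It is positive definite and does
not depend on $\bx$.

With $w_g=P(J=g\mid y)=\pi_g\phi_g(\epsilon_g)/f(y)$, the score of $y$ alone
is $\nabla_{\bm\theta}\log f=\sum_gw_g\bs_g=\E(\bs_J\mid y)$. By the law of
total variance,
\begin{equation}\label{eq:missing}
\bI_M(\bx)=\E\{\mathrm{Var}(\bs_J\mid y)\}\ge\bm0 .
\end{equation}

\section{The proofs of main results}
\label{app:proofs}

\begin{proof}[Proof of Theorem \ref{bound}]
Let $\hat J$ be the first index $g$ that minimizes $|\epsilon_g|$. Then
$\bs_{\hat J}$ is a function of $y$. Conditional expectation minimizes mean
squared error, so \eqref{eq:missing} gives
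\[
\tr\bI_M(\bx)=\E\|\bs_J-\E(\bs_J\mid y)\|^2\le\E\|\bs_J-\bs_{\hat J}\|^2.
\]
Since $\|\bx\|\ge1$ and $|\epsilon_{\hat J}|\le|\epsilon_J|$, it follows from
\eqref{eq:score} that both $\bs_J$ and $\bs_{\hat J}$ have norm at most
$C_0\|\bx\|(1+\epsilon_J^2)$, where $C_0$ depends only on $\bm\theta$. They
coincide unless $\hat J\ne J$, and in that case
$\Delta(\bx)\le|\epsilon_J-\epsilon_{\hat J}|\le2|\epsilon_J|$. Hence
\[
\|\bs_J-\bs_{\hat J}\|^2\le4C_0^2\|\bx\|^2(1+\epsilon_J^2)^2
\Big(\frac{2|\epsilon_J|}{\Delta(\bx)}\Big)^3.
\]
Now take expectations. The distribution of $\epsilon_J$ is
$\sum_g\pi_gN(0,\sigma_g^2)$, which has all moments and does not depend on
$\bx$.
\end{proof}

For the remaining proofs, write $z_{il}=\mu_{zl}+\sigma_{zl}u_{il}$ in the
normal case and $z_{il}=\exp(\mu_{zl}+\sigma_{zl}u_{il})$ in the lognormal
case, with $\bu_i$ iid $N(\bm0,\brho)$. Both maps are increasing. Let
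$\brho_j$ be the $j$th column of $\brho$, and let $t=\sqrt{2\log N}$. For
fixed $m\le r$, we call the index of the $m$th largest of
$\pm u_{1j},\ldots,\pm u_{Nj}$ an {\it extreme index of type $(j,\pm)$}. There
are $r$ of each type, and $k$ in all.

\begin{lemma}\label{extreme}
If $i$ is an extreme index of type $(j,\pm)$, then
\begin{equation}\label{eq:extreme}
\bu_i\mp t\brho_j\toD\bm\zeta\sim N(\bm0,\brho-\brho_j\brho_j^T).
\end{equation}
Here $\zeta_j=0$, and the other coordinates of $\bm\zeta$ have a joint
density. With probability tending to one, the $k$ extreme indices are distinct
and form $\bdelta^*$.
\end{lemma}

\begin{proof}
For fixed $c$, the number of $n\le N$ with $\pm u_{nj}>t+c$ is binomial. By
the normal tail estimate $P(u_{1j}>a)\sim e^{-a^2/2}/(a\sqrt{2\pi})$, its mean
is asymptotic to $e^{-ct-c^2/2}/(t\sqrt{2\pi})$. So this number tends in
probability to $0$ if $c>0$ and to $\infty$ if $c<0$, which shows that
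$u_{ij}\mp t\toP0$.

The residuals $\bu_n-u_{nj}\brho_j$, $n\le N$, are iid
$N(\bm0,\brho-\brho_j\brho_j^T)$. They are uncorrelated with, and hence
independent of, the variables $u_{1j},\ldots,u_{Nj}$, which determine $i$.
Thus $\bu_i-u_{ij}\brho_j$ has this same distribution, and \eqref{eq:extreme}
follows. The variance of $\zeta_j$ is zero. The covariance matrix of the other
coordinates is a Schur complement in $\brho$, so it is positive definite.

Finally, $\bu_i/t\toP\pm\brho_j$, and these $2p$ limits are distinct because
$\brho$ is nonsingular. So with probability tending to one no index is of two
types. In that event, step $j$ of Algorithm~\ref{algo} finds the indices of
types $(j,+)$ and $(j,-)$ still available, and selects them.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma~\ref{extreme}, \eqref{eq:vanish} and $\bI_M\ge\bm0$, it suffices to
verify \eqref{eq:escape} for an extreme index $i$ of type $(j,\pm)$. Let
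$\bd=\bbeta_g-\bbeta_{g'}$ with $g\ne g'$.

Case (a): By \eqref{eq:extreme},
$\bx_i/t\toP\bxi=(0,\pm\brho_j^T\bm\Phi_z)^T$, and (a) says exactly that
$\bd^T\bxi\ne0$.

Case (b): Let $\lambda=\max_l(\pm\rho_{lj}\sigma_{zl})$, and let
$L\subset\{1,\ldots,p\}$ be the set of maximizers. For either sign
$\lambda>0$, because $\rho_{jj}=1$ and $\min_l\rho_{lj}<0$. By
\eqref{eq:extreme}, $\bx_i/e^{\lambda t}\toD\bxi$, where
$\xi_l=\exp(\mu_{zl}+\sigma_{zl}\zeta_l)$ for $l\in L$ and $\xi_l=0$
otherwise. If $L=\{j\}$, then $\bd^T\bxi=d_j\xi_j\ne0$. Otherwise $L$ contains
some $l\ne j$. As $d_l\ne0$, the quantity $\bd^T\bxi$ is strictly monotone in
$\zeta_l$, which has a density given the other coordinates. So
$\bd^T\bxi\ne0$ almost surely.
\end{proof}

\begin{proof}[Proof of Theorem \ref{asymp}]
Let $\bD_N=\bm A_N$ in the normal case and $\bD_N=\bm B_N$ in the lognormal
case, and let $i$ be an extreme index of type $(j,\pm)$. We read off the limit
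in probability of $\bD_N^{-1}\bx_i$ from \eqref{eq:extreme}. In the normal
case it is $(1,\pm\sqrt2\,\brho_j^T\bm\Phi_z)^T$. In the lognormal case,
coordinate $l\ge1$ equals $\exp\{\mu_{zl}+\sigma_{zl}(u_{il}-t)\}$. This tends
to $e^{\mu_{zl}}$ if the type is $(l,+)$, and otherwise to $0$, because then
$\pm\rho_{lj}<1$. Summing over the $k$ extreme indices, we obtain
\begin{equation}\label{eq:gram}
\bD_N^{-1}\Big(\sum_{i\in\bdelta^*}\bx_i\bx_i^T\Big)\bD_N^{-1}\toP\bm H,
\end{equation}
where, in the normal and lognormal cases respectively,
\[
\bm H=\begin{pmatrix}k&\bm0\\\bm0&4r\bm\Phi_z\brho^2\bm\Phi_z\end{pmatrix}
\qquad\text{and}\qquad
\bm H=\begin{pmatrix}k&r\bm\nu^T\bm\Psi^{-1}\\
r\bm\Psi^{-1}\bm\nu&r\bm\Psi^{-1}\end{pmatrix}.
\]
In the second matrix, the Schur complement of $r\bm\Psi^{-1}$ is $k-rp=k/2$.
So both matrices are positive definite, and block inversion shows that
$(\sigma_g^2/\pi_g)\bm H^{-1}$ is the right side of \eqref{eq:lima} or
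\eqref{eq:limb}.

Let $\bm T_N$ be block diagonal, with $G$ copies of $\bD_N$ followed by the
identity matrix of order $2G-1$. Since $\bm T_N^{-1}$ is bounded,
Theorem~\ref{main}, \eqref{eq:complete} and \eqref{eq:gram} give
\[
\bm T_N^{-1}\bI(\bdelta^*)\bm T_N^{-1}\toP
\blkdiag\Big(\frac{\pi_1}{\sigma_1^2}\bm H,\ldots,
\frac{\pi_G}{\sigma_G^2}\bm H,\ k\bm K\Big).
\]
The limit is positive definite. Inverting and taking the $g$th block proves
\eqref{eq:lima} and \eqref{eq:limb}.

For optimality, recall that $(\bm M^{-1})_{jj}\ge1/M_{jj}$ for positive
definite $\bm M$. Since $\bI(\bx)\le\bI_C(\bx)$, every $\bdelta$ of size $k$
satisfies
\begin{equation}\label{eq:lower}
\frac1{\bV_g(\bdelta)_{jj}}\le\frac{\pi_g}{\sigma_g^2}
\sum_{i\in\bdelta}x_{ij}^2
\le\frac{k\pi_g}{\sigma_g^2}\max_{i\le N}x_{ij}^2
=O_P\big((\bD_N)_{jj}^2\big).
\end{equation}
The last step holds because the maximum is attained at an extreme index. This
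bound does not depend on $\bdelta$, and we have just shown that
$\bV_g(\bdelta^*)_{jj}=O_P((\bD_N)_{jj}^{-2})$. This proves \eqref{eq:rate}.
\end{proof}

\section{The condition for normal covariates}
\label{app:sharp}

\begin{proof}[Proof of Proposition \ref{sharp}]
We use two facts. First, $f\le b:=\max_g\phi_g(0)$. Second, for
$\bd=\bbeta_g-\bbeta_{g'}$, the sum in (a) is the covariance of $\bd^T\bx_1$
and $u_{1j}$. If it is zero, the variables $\bd^T\bx_n$, $n\le N$, are
independent of $u_{1j},\ldots,u_{Nj}$. For an extreme index $i$ of type
$(j,\pm)$, the variable $\bd^T\bx_i$ then has the distribution of
$\bd^T\bx_1$, whatever the value of $N$.

(i) By \eqref{eq:score} and \eqref{eq:missing}, the diagonal entry of
$\bI_M(\bx)$ for $\beta_{g,0}$ is
\[
\frac{\E\{w_g(1-w_g)\epsilon_g^2\}}{\sigma_g^4}
\ge\frac{\E(w_gw_{g'}\epsilon_g^2)}{\sigma_g^4}
\ge\frac{\pi_g\pi_{g'}}{b\sigma_g^4}
\int\epsilon^2\phi_g(\epsilon)\phi_{g'}(\epsilon+\bd^T\bx)\,d\epsilon
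=:h(\bd^T\bx)>0.
\]
The index $i$ with the largest $j$th covariate always belongs to $\bdelta^*$,
and $h(\bd^T\bx_i)$ is a positive random variable whose distribution does not
depend on $N$. So the missing information does not tend to zero. Moreover,
\[
1/\bV_g(\bdelta^*)_{00}\le k\pi_g/\sigma_g^2-h(\bd^T\bx_i),
\]
which rules out the upper left entry of \eqref{eq:lima}.

(ii) We first show that for every $\eta>0$ there is a $c>0$ such that
\begin{equation}\label{eq:compare}
\bI(\bx)\ge c\,\bI_C(\bx)\qquad\text{whenever }\Delta(\bx)\ge\eta.
\end{equation}
For any vector $\bv$, \eqref{eq:score} gives $\bv^T\bs_g=q_g(\epsilon_g)$,
where $q_g$ is a polynomial of degree at most two. In these terms,
\[
\bv^T\bI_C(\bx)\bv=\sum_g\pi_g\int q_g^2\phi_g,\qquad
\bv^T\bI(\bx)\bv\ge\frac1b\int
\Big\{\sum_g\pi_g(q_g\phi_g)(y-\bx^T\bbeta_g)\Big\}^2dy.
\]
If no $c$ works, there is a sequence of pairs $(\bx,\bv)$ with
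$\Delta(\bx)\ge\eta$ along which the first quantity equals one and the second
tends to zero. Pass to a subsequence along which each $q_g$ converges to a
polynomial $\bar q_g$. One of the limits is nonzero, say $\bar q_1$. Along a
further subsequence,
$\bx^T(\bbeta_g-\bbeta_1)\to m_g\in[-\infty,\infty]$ for every $g$, and the
finite $m_g$ are distinct. After shifting $y$ by $\bx^T\bbeta_1$, Fatou's
lemma and continuity give
\[
\sum_{g:\,|m_g|<\infty}\pi_g(\bar q_g\phi_g)(y-m_g)=0\qquad\text{for all }y.
\]
This is impossible: among the nonzero terms, the one with the
lexicographically largest $(\sigma_g,m_g)$ dominates the others as
$y\to\infty$. Thus \eqref{eq:compare} holds.

Now let $i$ be an extreme index and $\bd=\bbeta_g-\bbeta_{g'}\ne\bm0$. If the
corresponding sum in (a) is nonzero, then $|\bd^T\bx_i|\toP\infty$ by
\eqref{eq:extreme}. If it is zero, then $\bd^T\bx_i$ is distributed as
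$\bd^T\bx_1$, which is nonzero almost surely. Hence
$\max_{i\in\bdelta^*}1/\Delta(\bx_i)=O_P(1)$. By \eqref{eq:compare} and
\eqref{eq:complete},
\[
\bV_g(\bdelta^*)\le O_P(1)\Big(\sum_{i\in\bdelta^*}\bx_i\bx_i^T\Big)^{-1}.
\]
The derivations of \eqref{eq:gram} and \eqref{eq:lower} used no condition on
the $\bbeta_g$, so \eqref{eq:rate} follows as before.
\end{proof}

\end{document}
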